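# Cyclic Halfspace-Relaxation Projection Methods for the Split Feasibility Problem: The Step Length as a Complexity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast Li's halfspace-relaxation projection (HRP) methods for the split feasibility problem can be made by a free choice of step sizes. Let $\kappa$ be the condition number of the objective, $\tau$ a linear regularity constant, $\theta$ the relaxation factor, and $\nu$ the tolerance of Li's step test. If $\theta<2$ and a halfspace is used in every iteration, a four-variable example forces order $\tau^2\kappa$ iterations for all step sizes passing the test. If the halfspace is used only once per cycle, then, for $\theta\le\min\{4,2/\nu\}$, a relative error $\varepsilon$ is reached in $O(\tau^2\kappa^{p}\log(1/\varepsilon))$ iterations, where $p=\pi/(\pi+2\arcsin(\sqrt\theta/2))$. For step lengths bounded by $\theta$, this dependence on $\kappa$ and $\varepsilon$ is optimal, even among adaptive rules. For Li's optimal step length, the lower bound holds with $\min\{4,\theta/(1-\nu)\}$ in place of $\theta$.

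## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a closed convex set $C\subseteq R^n$ whose image under a matrix $A$ lies in a closed convex set $Q\subseteq R^m$. Following Qu and Xiu [2], we write it as

$$\text{minimize } f(z)=\tfrac12\|Bz\|^2\quad\text{subject to } z=(x,y)\in\Omega=C\times Q,\qquad B=(-A\ \ I).\tag{1.1}$$

We assume that $\Omega^*=\Omega\cap\ker B$ is nonempty and that $\Omega=\{z\mid c(z)\le0\}$ for a finite convex function $c$. Put $H=B^TB$. Its nonzero eigenvalues are those of $I+AA^T$. We denote the smallest and largest of them by $\ell$ and $L$, and set $\kappa=L/\ell$.

Fukushima's relaxation [3] replaces $\Omega$ by the *cut*

$$\Omega(z)=\{w\mid c(z)+(w-z)^T\xi(z)\le0\}\supseteq\Omega,\qquad \xi(z)\in\partial c(z).$$

Combining [2] with the step length of He et al. [5], Li [4] obtained two HRP methods. We state their iteration for any closed convex set $S\supseteq\Omega$. Given $z$ and $\alpha>0$, let

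$$\bar z=P_S(z-\alpha Hz),\quad e=z-\bar z,\quad d=e-\alpha He,\quad r=\frac{\alpha\|He\|}{\|e\|},\quad \gamma^*=\frac{e^Td}{\|d\|^2}.\tag{1.2}$$

If $e=0$, we put $r=0$ and $\gamma^*=1$. The step is *admissible* if $r\le\nu$, where $\nu\in(0,1)$ is fixed. The new iterate, with step length $\gamma>0$, is

$$z^+=P_S(z-\gamma d)\ \ \text{(FB type)}\qquad\text{or}\qquad z^+=P_S(z-\gamma\alpha H\bar z)\ \ \text{(EG type)}.\tag{1.3}$$

We speak of a *cut step* when $S=\Omega(z)$ and of a *free step* when $S=R^{n+m}$. Li's methods consist of admissible cut steps with $\gamma=\theta\gamma^*$ and $0<\theta<2$. The choice $\gamma=1$ gives the steps of Tseng [6] and Korpelevich [7].

The step length $\gamma^*$ maximizes a bound on the progress of one iteration, while $\theta$ is tuned by experiment. Since the test $r\le\nu$ also admits $\alpha\gg1/L$, it is natural to ask what these choices are worth over many iterations. *Can they change the order of the complexity, and does the answer depend on $\theta$?*

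Call the problem *$\tau$-regular*, with $\tau\ge1$, if

$$\operatorname{dist}(z,\Omega^*)\le\tau D(z),\qquad D(z):=\operatorname{dist}(z,\ker B)+\operatorname{dist}(z,\Omega(z)),\tag{1.4}$$

on a ball that is centered at a solution and contains the starting point $z^0$. Slater's condition implies this. Define

$$q(\theta)=1+\frac2\pi\arcsin\min\Big\{1,\frac{\sqrt\theta}{2}\Big\},\qquad p(\theta)=\frac1{q(\theta)}.\tag{1.5}$$

Our answer has three parts.

1. With a cut in every iteration and $\theta<2$, the standard bound of order $\tau^2\kappa$ for a fixed reduction of the error cannot be improved by any admissible step sizes (Theorem 6.2).
2. With one cut per cycle and $\theta\le\min\{4,2/\nu\}$, admissible steps solve every $\tau$-regular problem in $O(\tau^2\kappa^{p(\theta)}\log(1/\varepsilon))$ iterations. The distance to each solution never increases (Theorem 5.1).
3. Every rule with step lengths at most $\Gamma$ needs order $\kappa^{p(\Gamma)}\log(1/\varepsilon)$ iterations in the worst case, with or without cuts (Theorem 6.4).

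The exponent $p(\theta)$ equals $3/4$ at $\theta=1$, about $0.681$ at Li's recommended $\theta=1.8$, and $1/2$ at $\theta=4$. The last value is that of Chebyshev iteration.

Acceleration by step sizes alone goes back to Young [8]; see [9] for smooth convex functions. The closest work is that of Wu et al. [10] on the extragradient method for unconstrained biaffine games. They use predetermined power-law steps, a Mellin integral, and a dual power-law distribution, and we use these three ideas as well. After a change of variable their basic polynomial is ours with $\gamma=1$. Hence the exponent $3/4$ for unconstrained problems is implicit in [10], up to an arbitrarily small loss. We remove that loss for a prescribed number of iterations (Remark 6.6). We also treat constraints, the step test, the nonlinear step length $\theta\gamma^*$, and adaptive rules, and part 1 has no counterpart in [10].

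The function $q$ also occurs in Halász's Markov inequality for polynomials with restricted zeros (see [11]). Skipping one of two oracles is familiar from gradient sliding [12]. Dong et al. [13] used the vanishing residual of the SFP to lengthen projection and contraction steps.

Section 2 collects the one-step inequalities, and Section 3 states the cyclic methods. Section 4 derives the exponent, and Section 5 proves convergence. Section 6 contains the two lower bounds, and Section 7 concludes.

## 2. Preliminaries

The letter $K$ denotes positive constants that depend only on $\theta$ and $\nu$ and may change from line to line. The component of $z$ orthogonal to $\ker B$ is denoted by $u$.

**Lemma 2.1.** *An admissible step satisfies*

$$e^Td\ge(1-r)\|e\|^2,\qquad 2e^Td-\|d\|^2=(1-r^2)\|e\|^2,\qquad \frac1{1+r}\le\gamma^*\le\frac1{1-r}.$$

*Proof.* The first two relations follow from $\|e-d\|=r\|e\|$, as does $(1-r)\|e\|\le\|d\|\le(1+r)\|e\|$. Hence $\gamma^*\le\|e\|/\|d\|\le1/(1-r)$, and $2e^Td\ge\big(1+\frac{1-r}{1+r}\big)\|d\|^2$. □

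The next lemma is the estimate of [4, 5], written for a reference point that need not be a solution.

**Lemma 2.2.** *Let $\Upsilon=2\gamma e^Td-\gamma^2\|d\|^2$. For both types of step and all $w\in S$,*

$$\|z^+-w\|^2\le\|z-w\|^2-\Upsilon-2\gamma\alpha(\bar z-w)^TH\bar z.\tag{2.1}$$

*Moreover, $\|z^+-\bar z\|^2\le\|e\|^2-\Upsilon$.*

*Proof.* The vector $v=e-\alpha Hz$ is an outer normal to $S$ at $\bar z$, and $d=\alpha H\bar z+v$. Write $z^+=P_S(z-\gamma g)$, where $g=d$ or $g=d-v$. The projection inequality gives

$$\|z^+-w\|^2\le\|z-w\|^2-\|z-z^+\|^2-2\gamma g^T(z^+-w).$$

For either $g$, normality gives $g^T(z^+-w)\ge d^T(z^+-\bar z)+\alpha(\bar z-w)^TH\bar z$. Since

$$\|z-z^+\|^2+2\gamma d^T(z^+-\bar z)=\|z-z^+-\gamma d\|^2+\Upsilon,$$

we obtain (2.1). Finally, $\bar z=P_S(\bar z)=P_S(\bar z+\gamma v)$ and $P_S$ is nonexpansive. Thus $\|z^+-\bar z\|^2\le\|e-\gamma d\|^2=\|e\|^2-\Upsilon$. □

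For $w\in\Omega^*$, the last term of (2.1) is $-2\gamma\alpha\|B\bar z\|^2\le0$.

In a free step the two types coincide. The component of $z$ in $\ker B$ is unchanged, and

$$u^+=\psi_\gamma(\alpha H)u,\qquad \psi_\gamma(t)=1-\gamma t(1-t).\tag{2.2}$$

Such steps allow relaxation factors beyond 2.

**Lemma 2.3.** *An admissible free step with $\gamma\le2\gamma^*/\nu$ satisfies $\|u^+\|\le\|u\|$.*

*Proof.* We may assume $e=\alpha Hu\ne0$. Put $\mu=\alpha e^THe/\|e\|^2\in(0,\nu]$. By the Cauchy–Schwarz inequality,

$$\|e\|^4=(\alpha u^THe)^2\le(\alpha u^THu)(\alpha e^THe)=\mu\,u^Te\,\|e\|^2.$$

Hence $u^Td=u^Te-\|e\|^2\ge(1/\mu-1)\|e\|^2=e^Td/\mu\ge e^Td/\nu$. It follows that

$$\|u\|^2-\|u^+\|^2=2\gamma u^Td-\gamma^2\|d\|^2\ge\gamma\|d\|^2(2\gamma^*/\nu-\gamma)\ge0.\qquad\square$$

The factor $2/\nu$ is sharp: if $\alpha Hu=\nu u$ and $\gamma=\theta\gamma^*$, then $u^+=(1-\theta\nu)u$.

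The following error bound is standard; compare [14].

**Lemma 2.4.** *Suppose that $B\hat z=0$ and $c(\hat z)<0$. Let $R=\|z^0-\hat z\|$, and let $G$ bound the subgradients of $c$ on the ball of radius $R$ about $\hat z$. Then (1.4) holds on this ball with $\tau=1+GR/|c(\hat z)|$.*

*Proof.* For $z$ in the ball, $c(z)\le G\operatorname{dist}(z,\Omega(z))$. The point $z'=z-u$ also lies in the ball, so $c(z')\le GD(z)$. By convexity, the segment from $z'$ to $\hat z$ meets $\Omega^*$ within distance $R\max\{c(z'),0\}/|c(\hat z)|$ of $z'$. □

## 3. Cyclic Halfspace-Relaxation Projection Methods

Each cycle consists of one cut step followed by free steps with slowly increasing $\alpha$.

**The Cyclic HRP Methods**

*Step 1.* Choose $z^0$, $\nu\in(0,1)$, $0<\theta\le\min\{4,2/\nu\}$, and an integer $N\ge1$. With $q=q(\theta)$, set

$$\nu_0=\min\{\nu,\tfrac18\},\quad \underline\alpha=\frac{\nu_0}{L},\quad \beta=\underline\alpha N^q,\quad M=\Big\lceil\frac{8N}{q-1}\Big\rceil,\quad w_j=j+j^{4/5}.\tag{3.1}$$

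*Step 2.* Take one cut step, of FB or EG type, with $\alpha=\underline\alpha$ and $\gamma=\min\{\theta,1\}$.

*Step 3.* Take $M$ free steps with $\alpha=\underline\alpha$.

*Step 4.* For $j=N,N-1,\dots,1$, try a free step with $\alpha=\beta w_j^{-q}$. If it is admissible, take it. Otherwise, discard it and go to Step 2. After $j=1$, go to Step 2.

The free steps use one of the following step lengths:

$$\text{(a) }\gamma=\theta\gamma^*;\qquad\text{(b) }\gamma=\theta\min\{1,\gamma^*\};\qquad\text{(c) }\gamma=\theta,\ \text{provided }\theta\nu\le1.\tag{3.2}$$

*Remark 3.1.* In Steps 2 and 3 we have $r\le\underline\alpha L=\nu_0$, so every step taken is admissible. By Lemma 2.1, each rule in (3.2) satisfies

$$\gamma\le\frac{2\gamma^*}{\nu},\qquad|\gamma-\theta|\le\frac{\theta r}{1-r}.\tag{3.3}$$

Rule (a) is Li's step length. Rule (c) with $\theta=1$ gives the steps of Tseng and Korpelevich.

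*Remark 3.2.* A cycle contains $O(N)$ trials, each requiring two products with $H$, and one evaluation of $c$ and its subgradient. Our analysis assumes exact arithmetic, and we do not optimize the constants.

## 4. The Step Length and the Exponent

For $0<\gamma\le4$, the function $\log\psi_\gamma$ is negative on $(0,1)$ and positive on $(1,\infty)$. The exponent $p(\gamma)$ is the power at which these two parts balance.

**Lemma 4.1.** *For $0<\gamma\le4$ and $0<p<1$,*

$$\int_0^\infty\frac{\log\psi_\gamma(t)}{t^{1+p}}\,dt=\frac{2\pi\gamma^{p/2}}{p\sin\pi p}\cos\frac{\pi p\,q(\gamma)}2.\tag{4.1}$$

*Proof.* For $\gamma<4$, we have $\psi_\gamma(t)=|1+\zeta t|^2$ with $\zeta=\sqrt\gamma\exp(i\pi q(\gamma)/2)$. Take real parts in the classical formula

$$\int_0^\infty\log(1+\zeta t)\,t^{-1-p}dt=\frac{\pi\zeta^p}{p\sin\pi p},\qquad|\arg\zeta|<\pi.$$

The case $\gamma=4$ follows by monotone convergence on $(0,1)$ and on $(1,\infty)$. □

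In the rest of this section, $p=p(\theta)$ and $q=q(\theta)\in(1,2]$. Since $\theta\le4$ and $t(1-t)\le1/4$, we have

$$|\psi_\gamma(t)|\le1-\tfrac\theta2t(1-t)\qquad\text{for }0\le t\le1,\ \ |\gamma-\theta|\le\tfrac\theta2.\tag{4.2}$$

At the critical exponent, the integral (4.1) vanishes and leaves no room for errors in $\gamma$. The term $j^{4/5}$ in $w_j$ creates that room.

**Lemma 4.2.** *Let $i\ge0$ be an integer, and suppose that $|\gamma_j-\theta|\le\frac\theta2j^{-3/4}$ for all $j>i$. Put*

$$P(s)=\prod_{j>i}|\psi_{\gamma_j}(t_j)|,\qquad t_j=s\,w_j^{-q}.$$

*Then $s^2P(s)\le K$ for every $s>0$ with $s\ge\frac{\nu_0}2i^{q-3/4}$.*

*Proof. Case 1: $s\le w_{i+1}^q$.* All $t_j$ are at most 1, so (4.2) gives $P(s)\le1$. We may therefore assume $s\ge1$. For $j\ge4(i+1)$, we have $2w_{i+1}\le w_j\le2j$, and hence $s(2j)^{-q}\le t_j\le1/2$. The hypothesis on $s$ gives $i+1\le Ks^{4/(4q-3)}$. By (4.2),

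$$\log P(s)\le-\frac\theta4\sum_{j\ge4(i+1)}s(2j)^{-q}\le-\frac{s(i+1)^{1-q}}{K}\le-\frac{s^{1/(4q-3)}}K,$$

which proves the assertion in this case.

*Case 2: $s>w_{i+1}^q$.* Put $h=s^p>w_{i+1}\ge2$. For $v\in[j,j+1]$, let $w=v+v^{4/5}$ and $t=(h/w)^q$. Then $w\le4j$ and $1\le w/w_j\le1+1/j$, so $t\le t_j\le(1+3/j)t$. Consequently,

$$|\psi_{\gamma_j}(t_j)-\psi_\theta(t)|\le|\gamma_j-\theta|\,t_j(1+t_j)+\theta(t_j-t)(1+t_j+t)\le Kw^{-3/4}t(1+t).$$

Also $\psi_\theta(t)\ge\theta(t-\frac12)^2$. With $E(t)=t(1+t)/(t-\frac12)^2$, we obtain for $t\neq\frac12$

$$\log|\psi_{\gamma_j}(t_j)|\le\log\psi_\theta(t)+\log\big(1+Kw^{-3/4}E(t)\big).$$

Integrate this over $v\in[j,j+1]$ and sum over $j>i$. The density $\varrho(w)=dv/dw=(1+\frac45v^{-1/5})^{-1}$ is increasing and less than 1. Writing $F(X)=\log\psi_\theta(X^{-q})$, we get $\log P(s)\le I_1+I_2$, where

$$I_1=\int_{w_{i+1}}^\infty F(w/h)\varrho(w)\,dw,\qquad I_2=h\int_0^\infty\log\big(1+K(hX)^{-3/4}E(X^{-q})\big)\,dX.$$

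To estimate $I_2$, use $\log(1+Y)\le3Y^{1/3}$ for $X\le4$. The resulting singularities, of orders $X^{-1/4}$ and $|X-2^p|^{-2/3}$, are integrable. For $X>4$, use $\log(1+Y)\le Y$ and $E(X^{-q})\le20X^{-q}$. This gives $I_2\le Kh^{3/4}$.

The function $F$ is positive on $(0,1)$ and negative on $(1,\infty)$. The substitution $X=t^{-p}$ and Lemma 4.1 give $\int_0^\infty F=0$. Since $w_{i+1}<h$,

$$I_1\le\int_0^\infty F(w/h)\big(\varrho(w)-\varrho(h)\big)\,dw\le h\big(\varrho(2h)-\varrho(h)\big)\int_2^\infty F(X)\,dX.$$

The last inequality holds because the first integrand is nowhere positive and $\varrho$ is increasing. The function $h^{1/5}(\varrho(2h)-\varrho(h))$ is positive and continuous on $[2,\infty)$, with limit $\frac45(1-2^{-1/5})$. Therefore $I_1\le-h^{4/5}/K$, and

$$s^2P(s)\le h^{2q}\exp\big(Kh^{3/4}-h^{4/5}/K\big),$$

which is bounded in $h$. □

The next theorem shows that either the long steps are admissible, with $\gamma$ close to $\theta$, or the error is already small.

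**Theorem 4.3.** *Let $u'$ and $u''$ be the values of $u$ at the start of Step 3 and at the end of Step 4 of a cycle. For each rule in (3.2),*

$$\|u''\|\le K\Big(\frac{\kappa}{N^q}\Big)^2\|u'\|.\tag{4.3}$$

*Moreover, some iterate of the cycle satisfies $f(z)\le KLN^{-q}\|u'\|^2$.*

*Proof.* Let $i$ be the first index met in Step 4 whose trial has $r>\nu_0i^{-3/4}$. Put $i=0$ if there is none. All trials with $N\ge j>i$ are admissible, and by (3.3) their step lengths $\gamma_j$ satisfy the hypothesis of Lemma 4.2. Set $\gamma_j=\theta$ for $j>N$.

Let $u$ belong to the iterate reached after Step 3 and these steps. By (2.2), $u=\Pi(H)u'$, where $\Pi$ is the product of the corresponding factors. We claim that

$$|\Pi(\lambda)|\le P(\beta\lambda)\qquad\text{for }0<\lambda\le L.\tag{4.4}$$

By (3.3) and (4.2), the factors from Step 3 have a product of modulus at most

$$\exp(-\theta M\underline\alpha\lambda/4)\le\exp\big(-2\theta N\underline\alpha\lambda/(q-1)\big).\tag{4.5}$$

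For $j>N$, we have $t_j=\beta\lambda w_j^{-q}\le\underline\alpha\lambda(N/j)^q\le1/8$. Hence $\psi_\theta(t_j)\ge1-\theta t_j\ge\exp(-2\theta t_j)$. Since $\sum_{j>N}(N/j)^q\le N/(q-1)$, the right side of (4.5) is at most $\prod_{j>N}\psi_\theta(t_j)$. This proves (4.4).

Let $\Lambda=\nu_0i^{q-3/4}/(2\beta)$. Split the spectrum of $H$ at $\Lambda$, and apply Lemma 4.2 to the eigenvalues above $\Lambda$. We obtain

$$\|H^2u\|\le\Lambda\|Hu\|+K\beta^{-2}\|u'\|.$$

If $i=0$, then $\Lambda=0$. If $i\ge1$, the choice of $i$ gives $\beta w_i^{-q}\|H^2u\|>\nu_0i^{-3/4}\|Hu\|$, so $\Lambda\|Hu\|\le\frac12\|H^2u\|$. In both cases,

$$\|H^2u\|\le K\beta^{-2}\|u'\|.$$

By Lemma 2.3, $\|u''\|\le\|u\|\le\|u'\|$. The two assertions now follow from $\|u\|\le\ell^{-2}\|H^2u\|$ and $u^THu\le\|u\|^{3/2}\|H^2u\|^{1/2}$. □

## 5. Convergence

**Theorem 5.1.** *Consider the cyclic HRP methods with any rule in (3.2).*

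*(i) For every $N$, the distance to each point of $\Omega^*$ is nonincreasing, and the iterates converge to a point of $\Omega^*$.*

*(ii) There is $K_0=K_0(\theta,\nu)$ with the following property. If the problem is $\tau$-regular, $N=\lceil K_0\kappa^{p(\theta)}\rceil$, and $0<\varepsilon\le1/2$, then $\operatorname{dist}(z,\Omega^*)\le\varepsilon\operatorname{dist}(z^0,\Omega^*)$ after at most*

$$K\tau^2\kappa^{p(\theta)}\log(1/\varepsilon)$$

*trials. At most $K\tau^2\log(1/\varepsilon)$ of these use a cut.*

*Proof.* Let $z$, $z'$, and $z''$ be the iterates at the start of a cycle, after Step 2, and at the end of the cycle. Let $e$ and $\gamma=\min\{\theta,1\}$ refer to Step 2. By Lemma 2.1,

$$\Upsilon\ge\gamma(2e^Td-\|d\|^2)\ge\tfrac\gamma2\|e\|^2.$$

Lemmas 2.2 and 2.3 now show that no step increases the distance to any solution.

By (4.5) and Lemma 2.3, $\|u''\|\le\vartheta\|u'\|$ for some $\vartheta<1$ that is the same in all cycles. In case (ii), Theorem 4.3 allows us to take $\vartheta=1/2$.

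Lemma 2.2 gives $\|z'-z\|\le2\|e\|$, and $\bar z\in\Omega(z)$ gives $\operatorname{dist}(z,\Omega(z))\le\|e\|$. Thus $D(z)\le\|u'\|+3\|e\|$. For every $z^*\in\Omega^*$, the Cauchy–Schwarz inequality yields

$$\|z-z^*\|^2-\|z''-z^*\|^2\ge\tfrac\gamma2\|e\|^2+(1-\vartheta^2)\|u'\|^2\ge\delta D(z)^2,\qquad\delta=\Big(\frac{18}\gamma+\frac1{1-\vartheta^2}\Big)^{-1}.\tag{5.1}$$

Hence $D(z)\to0$ along the starting points of the cycles. These points are bounded, so their subgradients are bounded, and every cluster point satisfies $Bz=0$ and $c(z)\le0$. Monotonicity of the distance to such a cluster point proves (i).

Under (1.4), inequality (5.1) shows that each cycle multiplies $\operatorname{dist}(z,\Omega^*)^2$ by at most $1-\delta/\tau^2$. A cycle has at most $1+M+N\le KN$ trials, which proves (ii). □

*Remark 5.2.* For comparison, take only cut steps, with $\alpha=\nu/L$, $\gamma=\theta\gamma^*$, and $\theta<2$. Let $\bar u$ be the component of $\bar z$ orthogonal to $\ker B$. By Lemmas 2.1 and 2.2, the squared distance to each solution decreases by at least $(\|e\|^2+\|\bar u\|^2/\kappa)/K$. Since $D(z)\le\|\bar u\|+2\|e\|$, this gives the standard bound $O(\tau^2\kappa\log(1/\varepsilon))$.

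## 6. Worst-Case Examples

We first show that the cuts must be skipped. Fix $\theta\in(0,2)$ and $\nu\in(0,1)$, and put

$$\eta=\tfrac12(2-\theta)(1-\nu)\in(0,1),\qquad T=100/\eta.$$

*Example 6.1 (a wedge).* Given $\tau\ge2T$ and $\kappa\ge2$, let $a=\tau/2$ and $b=\sqrt{\kappa(1+a^2)-1}$. Then $a\ge T$ and $b^2\ge\kappa a^2\ge2a^2$. Take

$$A=\operatorname{diag}(a,b),\qquad c(z)=x_1+|x_2|,\qquad C=\{x\mid x_1+|x_2|\le0\},\qquad Q=R^2,$$

and $z^0=(0,0,1,0)$. The subgradient is the gradient of an active affine piece: $\xi=(1,\sigma,0,0)$, with $\sigma=\pm1$ and $\sigma x_2=|x_2|$. Thus $\Omega(z)=\{w\mid\xi^Tw\le0\}$.

The condition number is $\kappa$. Lemma 2.4 with $\hat z=(-1,0,-a,0)$ gives the regularity constant $1+\sqrt2(a+2)\le\tau$.

**Theorem 6.2.** *In Example 6.1, consider any sequence of admissible cut steps, of either type, with arbitrary $\alpha_k>0$ and $0<\gamma_k\le\theta\gamma_k^*$. Then*

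$$\operatorname{dist}(z^k,\Omega^*)\ge\tfrac78\operatorname{dist}(z^0,\Omega^*)\qquad\text{for all }k\le\tau^2\kappa/K.$$

*Proof.* Every solution has $y_1\le0$, and $0$ is a solution. So $\operatorname{dist}(z,\Omega^*)\ge y_1$ and $\operatorname{dist}(z^0,\Omega^*)=1$. Lemma 2.1 gives $\gamma\le2/(1-\nu)$ and $\Upsilon\ge2\gamma\eta\|e\|^2$. In particular, all iterates have norm at most 1, by (2.1).

Let $k$ be the first index with $y_1^k<7/8$; if there is none, we are done. It suffices to prove $k\ge b^2/K$. Consider a step from one of $z^0,\dots,z^{k-1}$, so that $7/8\le y_1\le1$. Write

$$\rho=Ax-y,\qquad\bar\rho=A\bar x-\bar y,\qquad e=(e_1,e_2,e_3,e_4),\qquad W=\|x\|.$$

Then $Hz=(A\rho,-\rho)$. We shall show that steps with large $\alpha$ must decrease $W$, while the other steps increase it only slowly.

*A lower bound for $\|e\|$.* For both types of step, there are $\lambda,\lambda'\ge0$ with

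$$e=\alpha Hz+\lambda\xi,\qquad z^+=z-\gamma\alpha H\bar z-\lambda'\xi.\tag{6.1}$$

The vectors $(1,0,a,0)$ and $(0,1,0,b)$ lie in $\ker B$. Hence each step decreases $x_1+ay_1$ by $\lambda'$ and changes $x_2+by_2$ by $\pm\lambda'$. It follows that $|x_2+by_2|\le a-x_1-ay_1$, and therefore

$$b|y_2|\le a/8+\sqrt2\le a/4.\tag{6.2}$$

Each iterate after $z^0$ lies in the preceding cut, so $x_1\le|x_2|$; this also holds at $z^0$. From (6.1) and (6.2),

$$\sqrt2\|e\|\ge\sigma e_2-e_1=\alpha\big(b^2|x_2|-b\sigma y_2-a^2x_1+ay_1\big)\ge\alpha\big(\tfrac12b^2|x_2|+\tfrac58a\big).$$

Thus

$$\alpha a\le3\|e\|,\qquad\alpha b^2|x_2|\le3\|e\|.\tag{6.3}$$

*The change in $W$.* Apply (2.1) with $w=(0,0,y_1,y_2)\in\Omega$. Here $(\bar z-w)^TH\bar z=(\bar\rho+y)^T\bar\rho$ and $(\bar\rho_2+y_2)\bar\rho_2\ge-y_2^2/4$. Using (6.2), we get

$$W^2-(W^+)^2\ge2\gamma J,\qquad J=\eta\|e\|^2+\alpha(\bar\rho_1+y_1)\bar\rho_1-\frac{\alpha a^2}{64b^2}.\tag{6.4}$$

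Since $\bar\rho_1+y_1=a\bar x_1+e_3$, we also have

$$(\bar\rho_1+y_1)\bar\rho_1\ge-y_1(a\bar x_1+e_3).\tag{6.5}$$

*Long steps: $\alpha b^2\ge T$.* The second component of $\alpha He$ is $\alpha b(be_2-e_4)$. Admissibility and $b\ge T$ therefore give $|e_2|\le2\|e\|/T$. Together with (6.3), this yields $|\bar x_2|\le5\|e\|/T$.

Since $\bar z\in\Omega(z)$, we have $\bar x_1\le|\bar x_2|$, which implies $\bar x_1\le-\|\bar x\|+3|\bar x_2|$. Hence

$$a\bar x_1+e_3\le-a\|\bar x\|+16a\|e\|/T.$$

Also $\alpha a^2/(64b^2)\le\alpha^2a^2/(64T)\le\|e\|^2/T$. By (6.3) and (6.5),

$$J\ge\Big(\eta-\frac{49}T\Big)\|e\|^2+\frac78\alpha a\|\bar x\|\ge\frac\eta6\alpha a\big(\|e\|+\|\bar x\|\big)\ge\frac\eta6\alpha aW.$$

Moreover $J>0$, because $e\neq0$ by (6.3). So (6.4) gives $W>0$ and

$$W^+\le W-\gamma J/W\le W-\tfrac\eta6\gamma\alpha a.$$

*Short steps: $\alpha b^2<T$.* Here we use $y_1(a\bar x_1+e_3)\le aW+2a\|e\|$ in (6.5). Completing the square in $\|e\|$ gives

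$$J\ge-\alpha aW-\alpha^2a^2/\eta-\alpha a^2/b^2.$$

Thus $(W^+)^2\le(W+Ka/b^2)^2$. Also $\gamma\alpha a\le Ka/b^2$.

*Summation.* In both cases, $W^++\frac\eta6\gamma\alpha a\le W+Ka/b^2$. Since $W=0$ initially,

$$\sum_{j<k}\gamma_j\alpha_j\le Kk/b^2.\tag{6.6}$$

By (6.1), $y_1-y_1^+=-\gamma\alpha\bar\rho_1$. For $0\le y_1\le1$, we have $-\bar\rho_1\le1+(\bar\rho_1+y_1)\bar\rho_1$, because the corresponding quadratic has nonpositive discriminant. Hence (6.4) implies

$$y_1-y_1^+\le2\gamma\alpha+\tfrac12\big(W^2-(W^+)^2\big).$$

Summing and using (6.6), we obtain $1/8<1-y_1^k\le Kk/b^2$. Since $b^2\ge\tau^2\kappa/4$, the proof is complete. □

*Remark 6.3.* The theorem covers Li's self-adaptive rule, and also rules that know all the problem data. The factor $\kappa$ is caused entirely by the relaxation. With exact projections, $S=\Omega$, all iterates in Example 6.1 satisfy $x_2=y_2=0$, so $b$ plays no role. Remark 5.2, applied to the variables $(x_1,y_1)$, then gives $O(\tau^2\log(1/\varepsilon))$ iterations with $\alpha=\nu/(1+a^2)$.

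We next show that the exponent in Theorem 5.1 cannot be improved for step lengths bounded by $\theta$. Realizing a spectral measure by a finite matrix is a classical device for lower bounds; compare [15].

**Theorem 6.4.** *There is an absolute constant $K_1$ with the following property. Let $\Gamma>0$, $\kappa\ge2$, $\ell_0\ge1$, and let $k_0$ be a positive integer. There is a problem (1.1) with $n=m=2k_0+1$, $\tau=1$, and all nonzero eigenvalues of $H$ in $[\ell_0,\kappa\ell_0]$, together with a point $z^0\notin\Omega^*$, such that*

$$\operatorname{dist}(z^k,\Omega^*)\ge\exp\big(-K_1k\,\kappa^{-p(\Gamma)}\big)\operatorname{dist}(z^0,\Omega^*),\qquad k\le k_0,\tag{6.7}$$

*for every sequence of cut or free steps with $\alpha_k>0$ and $0<\gamma_k\le\Gamma$. The steps need not be admissible.*

*Proof.* Put $p=p(\Gamma)\in[\frac12,1)$. Let $\omega$ be the probability measure on $[1,\kappa]$ obtained by adding to $p\lambda^{-1-p}d\lambda$ a mass $\kappa^{-p}$, spread uniformly over $[\kappa/2,\kappa]$. We claim that

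$$\int\log|\psi_\gamma(\alpha\lambda)|\,d\omega(\lambda)\ge-K_1\kappa^{-p}\qquad\text{for all }\alpha>0,\ 0<\gamma\le\Gamma.\tag{6.8}$$

Suppose first that $\gamma\le4$. The integral (4.1) is nonnegative, since $p\,q(\gamma)\le1$. Its integrand is negative on $(0,1)$ and positive on $(1,\infty)$. Therefore

$$\int_1^\infty\log\psi_\gamma(\alpha\lambda)\,p\lambda^{-1-p}d\lambda=p\alpha^p\int_\alpha^\infty\frac{\log\psi_\gamma(t)}{t^{1+p}}\,dt\ge0.$$

Put $s=\sqrt\gamma\,\alpha\kappa$, and note that $(1-\sqrt\gamma t)^2\le\psi_\gamma(t)\le(1+\sqrt\gamma t)^2$ for $t\geq0$. The range $\lambda>\kappa$ contributes at most $\kappa^{-p}(2\log(1+s)+2/p)$ to the integral on the left. So the left side of (6.8) is at least

$$\kappa^{-p}\Big(4\int_{1/2}^1\log|1-sv|\,dv-2\log(1+s)-4\Big).$$

The expression in parentheses is continuous for $s\ge0$ and has a finite limit as $s\to\infty$. It is thus bounded below by an absolute constant.

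If $\gamma>4$, then $p=1/2$ and $\psi_\gamma$ has two positive zeros. In this case $|\psi_\gamma(\alpha\lambda)|$ is the geometric mean of two functions of the form $\psi_4(\alpha'\lambda)$, and (6.8) follows from the case $\gamma=4$.

Let $\lambda_i\in[1,\kappa]$ and $\omega_i>0$ be the nodes and weights of the Gauss rule for $\omega$ with $2k_0+1$ nodes. This rule is exact up to degree $4k_0+1$. Take

$$A=\operatorname{diag}\big(\sqrt{\ell_0\lambda_i-1}\big),\qquad C=Q=R^n,\qquad c\equiv-1.$$

Then $\tau=1$, and every cut step is a free step. Let $z^0=\sum_i\sqrt{\omega_i}\,v_i$, where the $v_i$ are orthonormal eigenvectors of $H$ for the eigenvalues $\ell_0\lambda_i$.

However the steps are chosen, $z^k=\Pi(H/\ell_0)z^0$, where $\Pi(\lambda)=\prod_{j<k}\psi_{\gamma_j}(\alpha_j\ell_0\lambda)$ has degree $2k$. Jensen's inequality and (6.8) give

$$\|z^k\|^2=\int\Pi^2d\omega\ge\exp\Big(2\int\log|\Pi|\,d\omega\Big)\ge\exp(-2K_1k\kappa^{-p}).$$

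Since $z^k\perp\ker B=\Omega^*$ and $\|z^0\|=1$, this is (6.7). □

*Remark 6.5.* Under rules (b) and (c), all step lengths are at most $\theta$. Theorems 5.1 and 6.4 then identify the worst-case complexity, for fixed $\tau$ and unrestricted dimension, as

$$\Theta\big(\kappa^{p(\theta)}\log(1/\varepsilon)\big).$$

Taking $\kappa=2k_0^{q(\theta)}$ in Theorem 6.4 shows that the bound $O(LN^{-q(\theta)})$ for $f$ in Theorem 4.3 is sharp as well. Under rule (a), we only know that $\gamma\le\theta/(1-\nu)$. The best exponent for that rule therefore lies between $p(\theta/(1-\nu))$ and $p(\theta)$. These values agree when $\theta=4$ and in the limit $\nu\to0$.

*Remark 6.6.* Wu et al. [10] reduce the worst-case gradient norm of $k$ extragradient steps on a biaffine game, after normalization, to

$$V_k=\inf_{\eta_1,\dots,\eta_k}\ \max_{0\le a\le1}\ a\prod_{j=1}^k\big(1-\eta_j^2a^2+\eta_j^4a^4\big)^{1/2}.$$

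They bound $V_k$ between constant multiples of $k^{-2/3-\epsilon}$ and $k^{-2/3+\epsilon}$, for every $\epsilon>0$, using a schedule that does not depend on $k$. With $\lambda=a^2$ and $\alpha_j=\eta_j^2$, the square of the objective is $\lambda\prod_j\psi_1(\alpha_j\lambda)$. For $\theta=1$ and $i=0$, Lemma 4.2 gives $sP(s)\le K$, so (4.4) yields $V_k^2=O(k^{-4/3})$. Inequality (6.8), rescaled to $[1/\kappa,1]$ with $\kappa=2k^{4/3}$, gives the reverse bound. Hence $V_k=\Theta(k^{-2/3})$.

## 7. Conclusions

For $\theta<2$, no admissible choice of step sizes improves the worst-case order $\tau^2\kappa$ of the HRP methods as long as every iteration uses a cut. When most cuts are skipped, the same formulas and the same step test give the order $\tau^2\kappa^{p(\theta)}$. The relaxation factor then determines the exponent, which reaches $1/2$ at $\theta=4$. This exponent is optimal for step lengths bounded by $\theta$.

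Two questions remain open. The first is the exact exponent of the rule $\gamma=\theta\gamma^*$ for fixed $\nu$ and $\theta<4$. The second is the best joint dependence on $\tau$ and $\kappa$ when cut steps and free steps may be mixed arbitrarily.
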